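# Stable inversion and adaptive estimation of the evolutionary wavelet spectrum: a sharp regularity threshold

Claude

*Autonomous unpublished manuscript*

## Abstract

The evolutionary wavelet spectrum is recovered from the local autocovariance by inverting the Gram matrix $A$ of the autocorrelation wavelets. We show that $A$ has a bounded inverse for every real orthonormal multiresolution wavelet, with no assumption on support, decay or smoothness.

For the scale-normalized matrix $B$, on which the estimation theory rests, there is a sharp threshold. Its inverse is bounded if the squared modulus of the low-pass filter has modulus of continuity $o(t^{1/2})$. An explicit wavelet shows that $O(t^{1/2})$ is not enough. Over all Daubechies wavelets the best lower bound for $B$ is $(10-6\sqrt2)/21$, and only Haar attains it.

As an application, we estimate all scales simultaneously at the minimax rate, with no logarithmic factor and with unknown Hölder exponent in $(0,1]$. This application concerns Gaussian processes whose spectrum and its Hölder constant are at most $R2^{-j}$ at scale $j$, with $R$ known. It covers all wavelets whose filter coefficients satisfy $\sum_k|k|^{1/2}|h_k|<\infty$.

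## 1 Introduction

This article asks for which wavelets the spectrum of a locally stationary wavelet (LSW) process can be recovered stably from its second-order structure.

The rest of this section recalls the problem and earlier work. Section 2 fixes notation and introduces our main tool. Section 3 states the inversion theorems, and Section 4 applies them to estimation. All proofs are in the Appendix.

### 1.1 The inversion problem

Von Sachs, Nason and Kroisandt [15] represent the local autocovariance of an LSW process as

$$c(z,\tau)=\sum_{j\ge1}S_j(z)\Psi_j(\tau).$$

Here $S_j$ is the evolutionary wavelet spectrum and $\Psi_j$ is the autocorrelation wavelet at scale $j$. We number scales positively, with $j=1$ the finest. Recovery of the spectrum is governed by

$$A_{jl}=\sum_\tau\Psi_j(\tau)\Psi_l(\tau),\qquad B_{jl}=2^{-(j+l)/2}A_{jl}.$$

Theorem 4.13 of [15] asserts that $A$ has a bounded inverse. Its proof, given for Haar wavelets, establishes the stronger fact that $B$ has a bounded inverse. The inversion formula and the bias correction in [15] use this stronger fact. The authors also argue informally that Haar should be the worst Daubechies wavelet. Their Theorem 6.2 gives the risk bound $O(T^{-2/3}\log T)$ at a fixed scale, from $T$ observations.

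### 1.2 Related work

The journal version [13] treats the Haar and Shannon wavelets and conjectures bounded invertibility for the Daubechies family. For lack of that result, Van Bellegem and von Sachs [17] confined their pointwise adaptive theory to Haar wavelets. Cardinali and Nason [2] study the corresponding operator for wavelet packets. Their work is cited in [12] for the bounded invertibility of $A$ for all Daubechies wavelets, and we do not claim that case as new.

To our knowledge, the result for arbitrary multiresolution wavelets, the threshold for $B$ and the optimal Daubechies constant are new. The thresholding rates in [15, 13], and in [12] for differenced series, concern one scale at a time and contain logarithmic factors.

Several of our tools are borrowed:

- Bounding $B$ below by a Toeplitz matrix is the idea of the Haar proof in [15], where the entries are known explicitly.
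- Transfer operators are standard in the study of wavelet filters [3]. Lacunary eigenfunctions for the doubling map are classical; see [1].
- Our estimator combines the pre-periodogram of [14] with block thresholding [6, 10].

## 2 The main ingredients

### 2.1 Preliminaries

Throughout, a *wavelet* is a real orthonormal wavelet $\psi$ arising from a multiresolution analysis with real scaling function $\phi$. Its filters are $m_0(\omega)=2^{-1/2}\sum_kh_ke^{-ik\omega}$ and $m_1(\omega)=e^{-i\omega}\overline{m_0(\omega+\pi)}$.

The even functions $M=|m_0|^2$, $Q=|\hat\phi|^2$ and $P=|\hat\psi|^2$ satisfy, almost everywhere,

$$Q(2\omega)=M(\omega)Q(\omega),\qquad \sum_kQ(\omega+2\pi k)=1,\qquad Q(2^{-n}\omega)\to1, \tag{1}$$

$$M(\omega)+M(\omega+\pi)=1,\qquad P(2\omega)=Q(\omega)-Q(2\omega). \tag{2}$$

Conversely, if (1) holds with $Q\ge0$ and a $2\pi$-periodic $M$ with values in $[0,1]$, then $\hat\phi=\sqrt Q$ defines a scaling function [8, Chapter 7]. It follows from (1) and (2) that $Q(\omega)=\prod_{l\ge1}M(2^{-l}\omega)$ and $\int Q=\int P=2\pi$.

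For periodic functions, $\|\cdot\|_p$ refers to normalized measure on the circle. We write $\Delta_tf=f(\cdot+t)-f$.

The discrete wavelets are the unit vectors $\psi_j\in\ell^2(\mathbb Z)$ with

$$\hat\psi_1=\sqrt2\,m_1,\qquad \hat\psi_{j+1}(\omega)=\sqrt2\,m_0(\omega)\hat\psi_j(2\omega),$$

and $\Psi_j$ is the autocorrelation of $\psi_j$. Put $\Pi_j(\omega)=\prod_{l=0}^{j-1}M(2^l\omega)$, with $\Pi_0=1$. Then

$$\|\Pi_j\|_1=2^{-j},\qquad \hat\Psi_j=2^j(\Pi_{j-1}-\Pi_j),\qquad \sum_j2^{-j}\hat\Psi_j\le1,\qquad A_{jj}\le2^j. \tag{3}$$

Let $A_J$ and $B_J$ be the leading $J\times J$ sections of $A$ and $B$. By a *bounded inverse* we mean that the smallest eigenvalues of these sections are bounded away from zero. Define

$$\delta(\psi)=\inf_J\lambda_{\min}(B_J)\in[0,1].$$

### 2.2 The scale symbol

**Definition 2.1** For $\lambda=\sqrt2e^{i\theta}$ let

$$F_\lambda(\omega)=\sum_{j\in\mathbb Z}\lambda^jP(2^j\omega)=(\lambda-1)\sum_{j\in\mathbb Z}\lambda^jQ(2^j\omega),\qquad \sigma(\theta)=\frac1\pi\int_\pi^{2\pi}|F_\lambda(\omega)|^2d\omega. \tag{4}$$

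We call the even function $\sigma$, with values in $[0,\infty]$, the *scale symbol* of $\psi$.

The integrals of $P(2^j\cdot)$ and $Q(2^j\cdot)$ over $[\pi,2\pi]$ are at most $\pi\min(1,2^{-j})$. So for almost every $\omega$ both series converge absolutely on the whole annulus $1<|\lambda|<2$. This analyticity in $\lambda$ is available however rough the wavelet is.

## 3 Inversion of the autocovariance representation

### 3.1 Arbitrary wavelets and the regularity threshold

**Theorem 3.1**

(a) For every wavelet there are $c>0$ and an integer $m\ge0$ such that

$$s'As\ge c\sum_{j\ge1}2^jj^{-2m}s_j^2 \tag{5}$$

for all finitely supported real $s$. In particular, $A$ has a bounded inverse.

(b) If $M$ is continuous and $\|\Delta_tM\|_\infty=o(|t|^{1/2})$ as $t\to0$, then (5) holds with $m=0$. That is, $\delta(\psi)>0$ and $B$ has a bounded inverse.

(c) There is a wavelet for which $M$ is Hölder continuous of order $1/2$ and $\lambda_{\min}(B_J)=O(1/J)$.

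The hypothesis of (b) holds whenever $\sum_k|k|^{1/2}|h_k|<\infty$. It therefore covers compactly supported, Battle–Lemarié and smooth Meyer wavelets. Part (c) shows that $o$ cannot be replaced by $O$ in (b), and that the polynomial factor in (5) cannot be dropped in general.

Parts (a) and (b) rest on the following description of $B$.

**Proposition 3.2** For every wavelet and every real polynomial $a(z)=\sum_{j\ge1}a_jz^j$,

$$a'Ba\ge\frac1{2\pi}\int_{-\pi}^{\pi}|a(e^{i\theta})|^2\sigma(\theta)\,d\theta. \tag{6}$$

Moreover, $\delta(\psi)=\operatorname{ess\,inf}\sigma$. There are also $c>0$ and a monic polynomial $p$ such that $\sigma(\theta)\ge c|p(e^{i\theta})|^2$ for all $\theta$, and every root of $p$ has the form $e^{i\theta}$ with $\sigma(\theta)=0$.

### 3.2 Explicit constants

The next bound depends only on how far $M$ falls below one on its pass band.

**Proposition 3.3** For any wavelet, let $\epsilon_k=\pi^{-1}\int_{2^{-k-1}\pi}^{2^{-k}\pi}(1-M)$. Then

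$$\delta(\psi)^{1/2}\ge1-12\,\epsilon_1-17\sum_{k\ge2}2^k\epsilon_k.$$

Let $\delta_N$ be the value of $\delta$ for the Daubechies wavelet with $N$ vanishing moments. It is the same for the extremal-phase and least-asymmetric versions, which have the same $M$.

**Theorem 3.4** We have

$$\delta_1=\frac{10-6\sqrt2}{21}=0.0721\ldots,\qquad \delta_N>0.078\quad(N\ge2),\qquad \lim_{N\to\infty}\delta_N=1.$$

Thus the constant found for Haar in [15] is valid for the entire Daubechies family and is optimal. Haar is the unique worst case for $B$.

## 4 Estimation

### 4.1 The model and the estimator

**Definition 4.1** Let $T=2^J\ge2$, $0<\beta\le1$ and $R>0$. The class $\mathcal P_T(\beta,R)$ consists of the processes

$$X_t=\sum_{j=1}^J\sum_{k=0}^{T-1}w_{jk}\psi_j(t-k)\xi_{jk},\qquad 0\le t<T,$$

with independent standard normal $\xi_{jk}$, together with spectra $(S_j)_{j\ge1}$ on $[0,1]$ such that

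$$0\le S_j\le R2^{-j},\qquad |S_j(z)-S_j(z')|\le R2^{-j}|z-z'|^\beta,\qquad |w_{jk}^2-S_j(k/T)|\le R2^{-j/2}/T.$$

A Gaussian LSW process of [15] that satisfies the decay condition (20) there belongs to $\mathcal P_T(1,R)$ for some $R$. That condition is not among the stated hypotheses of the fixed-scale Theorem 6.2 of [15]. Some decay is needed for a statement about all scales, because scales beyond $J$ do not enter the data.

Fix $0<\delta\le\delta(\psi)$ and put $J_0=\lceil3J/4\rceil$. For $j\le J_0$ define

$$\kappa_j=2^{j/2}\sum_{l\le J_0}(A_{J_0}^{-1})_{jl}\Psi_l,\qquad Y_j(s)=X_s\sum_{t=0}^{T-1}\kappa_j(s-t)X_t.$$

Expand $z\mapsto Y_j(\lfloor Tz\rfloor)$ in the Haar basis of $L^2[0,1)$. The constant function forms one block, and each resolution level forms another.

Keep a block of $d$ coefficients if their sum of squares exceeds

$$t_d^2=64R^2d/(\delta T),$$

and discard it otherwise. Let $\hat S_j$ be $2^{-j/2}$ times the resulting function. Put $\hat S_j=0$ for $j>J_0$, and $\hat c(z,\tau)=\sum_j\hat S_j(z)\Psi_j(\tau)$. The procedure uses $R$ and $\delta$, but not $\beta$.

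### 4.2 The risk over all scales

We use the loss

$$\ell(\hat S,S)=\Big(\sum_{j\ge1}2^{j/2}\|\hat S_j-S_j\|_{L^2[0,1]}\Big)^2.$$

It dominates $\sum_j2^j\int(\hat S_j-S_j)^2dz$. By (3) and the triangle inequality, it also dominates $\sum_\tau\int(\hat c-c)^2dz$.

**Theorem 4.2** Suppose that $m_0$ is Hölder continuous of order $1/2$ and that $\delta(\psi)>0$. Both conditions hold if $\sum_k|k|^{1/2}|h_k|<\infty$. Then, for each $\beta\in(0,1]$ and with $\gamma=\min(2\beta,3/4)$,

$$\sup_{\mathcal P_T(\beta,R)}\mathbb E\,\ell(\hat S,S)\le C_\beta R^2(\delta T)^{-2\beta/(2\beta+1)}+O(T^{-\gamma}\log^3T). \tag{7}$$

Here $C_\beta$ depends only on $\beta$, and the second term is of smaller order than the first. Conversely, every estimator has maximal risk at least $c_\beta R^2T^{-2\beta/(2\beta+1)}$, with $c_\beta>0$.

For $\beta=1$, the whole spectrum and the local autocovariance summed over all lags are thus estimated at the rate $T^{-2/3}$.

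**Remark 4.3** By Theorem 3.4, the choice $\delta=\delta_1$ serves for every Daubechies wavelet. The threshold and the leading term of (7) are then independent of the order $N$. The constant in the remainder may depend on the wavelet, $R$, $\delta$ and $\beta$.

## 5 Appendix: Proofs

Auxiliary symbols are local to each proof. On periodic functions we use the operators

$$\mathcal Uf(\omega)=2M(\omega)f(2\omega),\qquad \mathcal Rf(\omega)=\tfrac12\{f(\omega/2)+f(\omega/2+\pi)\},\qquad \mathcal Lf=2\mathcal R(Mf).$$

The operator $\mathcal R$ is an $L^1$ contraction, and $\mathcal L$ is the adjoint of $\mathcal U$. By (2), $\mathcal U$ is an $L^1$ isometry, $\mathcal R\mathcal U=I$ and $\mathcal L1=1$.

We also put $Q_n(\omega)=\Pi_n(2^{-n}\omega)1_{\{|\omega|\le2^n\pi\}}$. Its $2\pi$-periodization is $\mathcal L^n1=1$ almost everywhere.

### Proof of Proposition 3.2

Let $f=\sum_ja_j2^{-j/2}\hat\Psi_j$, a bounded periodic function. By (1)–(3), $fQ=\sum_ja_j2^{j/2}P(2^j\cdot)$. Since $0\le Q\le1$,

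$$a'Ba=\frac1{2\pi}\int_{\mathbb R}f^2Q\ge\frac1{2\pi}\int_{\mathbb R}f^2Q^2.$$

Cut the positive half-line into the intervals $2^n[\pi,2\pi]$ and apply Parseval's identity in $n$. This gives

$$\frac1{2\pi}\int_{\mathbb R}f^2Q^2=\frac1\pi\int_\pi^{2\pi}\sum_{n\in\mathbb Z}\Big|\sum_ja_j2^{(j+n)/2}P(2^{j+n}\omega)\Big|^2d\omega=\frac1{2\pi}\int_{-\pi}^\pi|a(e^{i\theta})|^2\sigma(\theta)\,d\theta. \tag{8}$$

This proves (6). Taking $a(z)=z$ shows that $\sigma$ has mean $(2\pi)^{-1}\int P^2\in(0,1]$.

Replacing $a(z)$ by $z^na(z)$ replaces $f$ by $2^{n/2}\Pi_nf(2^n\cdot)$. The quadratic form then becomes $(2\pi)^{-1}\int f^2Q_n^2$. Now $Q_n\to Q$ almost everywhere and $\int Q_n=\int Q$, so $Q_n\to Q$ in $L^1$ by Scheffé's lemma. Hence the shifted forms converge to (8).

The infimum of (8) over unit vectors is $\operatorname{ess\,inf}\sigma$. To see this, use Fejér kernels at the Lebesgue points of $\sigma$; complex and real vectors give the same infimum because $\sigma$ is even. Together with (6), this yields $\delta(\psi)=\operatorname{ess\,inf}\sigma$.

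Finally, let $E_n$ be the subset of $[\pi,2\pi]$ on which

$$\sum_{j\in\mathbb Z}\{(4/3)^j+(3/2)^j\}P(2^j\omega)\le n.$$

These sets increase to a set of full measure. The function $\lambda\mapsto\pi^{-1}\int_{E_n}F_\lambda F_{2/\lambda}\,d\omega$ is holomorphic on $4/3<|\lambda|<3/2$. At $\lambda=\sqrt2e^{i\theta}$ it equals

$$\sigma_n(\theta):=\pi^{-1}\int_{E_n}|F_\lambda|^2d\omega.$$

So the $\sigma_n$ are nonnegative real-analytic functions increasing to $\sigma$. For large $n$ they are not identically zero. Their zero sets are then finite and decreasing, so they eventually equal the zero set of $\sigma$.

Fix such an $n$. Each zero of $\sigma_n$ has finite even order. Let $p$ have a root of half that order at the corresponding point of the unit circle. Then $\sigma\ge\sigma_n\ge c|p|^2$. ∎

### Proof of Theorem 3.1(a)

Put $a_j=2^{j/2}s_j$. By Proposition 3.2, $s'As=a'Ba\ge c\|pa\|^2$, where the norm is the $\ell^2$ norm of the coefficients. Up to a unimodular constant, $p$ is a product of $m$ factors $1-\zeta z$ with $|\zeta|=1$.

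Suppose $x(z)=(1-\zeta z)y(z)$, with coefficients indexed from $1$. Then $|y_j|\le\sum_{l\le j}|x_l|$. For $i\ge0$ this gives

$$j^{-i-1}|y_j|\le j^{-1}\sum_{l\le j}l^{-i}|x_l|.$$

Hardy's inequality [7] now yields $\sum j^{-2i-2}|y_j|^2\le4\sum j^{-2i}|x_j|^2$. Removing the factors of $p$ one at a time, we obtain $\sum j^{-2m}a_j^2\le4^m\|pa\|^2$. This proves (5). Since $\inf_j2^jj^{-2m}>0$, the inverse of $A$ is bounded. ∎

### Proof of Theorem 3.1(b)

By Proposition 3.2, it suffices to show that $\sigma$ has no zero. Suppose $\sigma(\theta)=0$. Put $\lambda=\sqrt2e^{i\theta}$ and $\mu=\lambda/2$. Since $F_\lambda$ is even and $F_\lambda(2\omega)=F_\lambda(\omega)/\lambda$, it vanishes almost everywhere on $\mathbb R$.

By (3), the series $H=\sum_{j\ge0}\lambda^j\Pi_j$ converges in $L^1$. It satisfies

$$H=1+\mu\,\mathcal UH,\qquad \mathcal RH=1+\mu H. \tag{9}$$

We show that $H$ must be constant.

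*Step 1: regularity near zero.* We have $M(0)=1$, since otherwise the product defining $Q$ would vanish identically. Take that product as the version of $Q$. Then $Q(0)=1$ and

$$\|\Delta_tQ\|_\infty\le\sum_{l\ge1}\|\Delta_{2^{-l}t}M\|_\infty=o(|t|^{1/2}).$$

By (4), the equation $F_\lambda=0$ reads

$$Q(\omega)H(\omega)=-\sum_{j\ge1}\lambda^{-j}Q(2^{-j}\omega).$$

So on some interval $[-2\rho,2\rho]$, $H$ has a version with modulus of continuity $o(|t|^{1/2})$.

*Step 2: transport to zero.* Choose a periodic Lipschitz function $\chi$ with $0\le\chi\le1$ and $\chi(0)=1$, supported in $[-\rho,\rho]$ modulo $2\pi$. We claim that $\mathcal L^k\chi\to1$ uniformly.

Almost everywhere,

$$1\ge\mathcal L^k\chi(\omega)=\sum_lQ_k(\omega+2\pi l)\,\chi\big(2^{-k}(\omega+2\pi l)\big).$$

Fatou's lemma and (1) give convergence to $1$ almost everywhere. If $[\,\cdot\,]$ denotes the Hölder seminorm of order $1/2$, then

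$$[\mathcal Lf]\le2^{-1/2}[f]+\sqrt2\,[M]\,\|f\|_\infty.$$

The functions $\mathcal L^k\chi$ are therefore equicontinuous, and the claim follows. Fix $k$ with $\mathcal L^k\chi\ge1/2$.

*Step 3: rescaled increments.* Fix $t$ and let $u_n=\mu^{-n}\Delta_{2^{-n}t}H$. Since $\mathcal R\Delta_{t/2}=\Delta_t\mathcal R$, the second equation of (9) gives $\mathcal Ru_{n+1}=u_n$. Hence $\|u_0\|_1\le\|u_n\|_1$.

The first equation of (9) gives

$$u_{n+1}-\mathcal Uu_n=2\mu^{-n}(\Delta_{2^{-n-1}t}M)\,H(2\cdot+2^{-n}t).$$

As $|\mu|^{-n}=2^{n/2}$, the hypothesis on $M$ makes this tend to zero in $L^1$. For our fixed $k$ it follows that $\|u_{n+k}-\mathcal U^ku_n\|_1\to0$. Step 1 gives $\|\chi u_n\|_1\to0$. Consequently

$$\tfrac12\|u_0\|_1\le\|(\mathcal L^k\chi)u_n\|_1=\|\chi\,\mathcal U^ku_n\|_1\le\|\chi u_{n+k}\|_1+o(1)\to0.$$

Thus $\Delta_tH=0$ for every $t$, and $H$ is constant. By (9) this constant is nonzero and $M$ is constant too. This contradicts $M(0)=1$ and $M(\pi)=0$. ∎

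### Proof of Theorem 3.1(c)

Let $r=2^{-1/2}$ and define

$$b(x)=(1-8|x|^{1/2})_+,\qquad g(\omega)=\sum_{l\in\mathbb Z}(-1)^lb(\omega-\pi l),\qquad K(\omega)=\sum_{j\ge0}(-r)^jg(2^j\omega).$$

The function $K$ is continuous, even and periodic, with $\|K\|_\infty<4$ and $K(0)=2-\sqrt2$. Since $K=g-rK(2\cdot)$ and $g(\cdot+\pi)=-g$,

$$K(\omega)+K(\omega+\pi)=-\sqrt2K(2\omega),\qquad K(\omega)-K(\omega+\pi)=2g(\omega). \tag{10}$$

*Step 1: the range of $K$.* Write $y=8|x|^{1/2}$ and set

$$b_*(x)=\sum_{j\ge0}(-r)^jb(2^jx)=\sum_{j\ge0}(-1)^j(r^j-y)_+.$$

As a function of $y$, this is continuous and piecewise affine with slopes $0$ and $-1$. Hence $0\le b_*(0)-b_*(x)\le y$. Also $b_*(0)=K(0)$.

For $0<|x|\le1/64$, let $n$ be the least integer with $2^n|x|>1$. Then $K(x)=b_*(x)+(-r)^nK(2^nx)$, and the last term has modulus at most $4|x|^{1/2}=y/2$. With (10) we get

$$-\tfrac32y\le K(x)-K(0)\le\tfrac12y,\qquad \tfrac12y\le K(\pi+x)+\sqrt2\le\tfrac52y.$$

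Here $y\le1$. So $|K|<\sqrt2$ on the support of $g$, except at $\pi$ modulo $2\pi$, where $K=-\sqrt2$. Off that support, $|K|\le r\|K\|_\infty$. It follows that $\|K\|_\infty=\sqrt2$ and that $K>-\sqrt2$ except at $\pi$.

*Step 2: $K$ is Hölder of order $1/2$.* Group the terms $b(2^j\omega-\pi l)$ according to their centres $\pi l2^{-j}$. This gives

$$K(\omega)=\sum_lb_*(\omega-2\pi l)+\sum_{j\ge0}K_j(\omega),\qquad K_j(\omega)=(-r)^j\sum_{l\ \mathrm{odd}}(b_*-2b)(2^j\omega-\pi l).$$

Both $b$ and $b_*$ are absolutely continuous, with derivatives bounded by $4|x|^{-1/2}$. So the first sum is Hölder of order $1/2$. Also $|K_j|\le3r^j$ and $|K_j'|\le12\rho_j^{-1/2}$, where $\rho_j$ is the distance from $\omega$ to the odd multiples of $\pi2^{-j}$.

For $j<n$ we have $\rho_j+\rho_n\ge\pi2^{-n}$. Therefore, on passing from $n-1$ to $n$, the quantity $\sum_{j\le n}\rho_j^{-1/2}-\max_{j\le n}\rho_j^{-1/2}$ increases by

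$$\min\Big(\rho_n^{-1/2},\ \max_{j<n}\rho_j^{-1/2}\Big)\le(2^{n+1}/\pi)^{1/2}.$$

Summing these increments,

$$\sum_{j\le n}|K_j'(\omega)|\le C2^{n/2}+12\operatorname{dist}(\omega,\pi2^{-n}\mathbb Z)^{-1/2}.$$

The integral of the right side over any interval of length $2^{-n}$ is $O(2^{-n/2})$. The tail $\sum_{j>n}\|K_j\|_\infty$ is also $O(2^{-n/2})$. This proves the Hölder bound.

*Step 3: the wavelet.* Define

$$M(\omega)=\frac{\sqrt2+K(\omega)}{\sqrt2\,\{2-K(2\omega)\}}.$$

By Steps 1 and 2, $M$ is even, nonnegative and Hölder of order $1/2$, and it vanishes only at $\pi$ modulo $2\pi$. By (10), $M(\omega)+M(\omega+\pi)=1$.

We now follow Mallat's argument [11]. The product $Q=\prod_{l\ge1}M(2^{-l}\cdot)$ is continuous, with $Q(0)=1$ and $Q\ge c>0$ on $[-\pi,\pi]$. It is integrable by Fatou's lemma, and $Q_n\le Q/c$. So $Q_n\to Q$ in $L^1$, and the periodization of $Q$ is one. Thus (1) holds, and $\hat\phi=\sqrt Q$ defines a real scaling function with $m_0=\sqrt M$.

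*Step 4: a small eigenvalue.* The operator $V=r\,\mathcal U$ is an $L^2$ contraction, because $M^2+(1-M)^2\le1$. By (3),

$$2^{-j/2}\hat\Psi_j=V^{j-1}(\sqrt2I-V)1.$$

The bounded function $H=(1-r)(2-K)$ satisfies $VH=(1-r)(\sqrt2+K)$. Hence $(I+V)H=1$, and the following sum telescopes:

$$\sum_{j=1}^J(-1)^{j-1}2^{-j/2}\hat\Psi_j=(\sqrt2I-V)\{I-(-V)^J\}H.$$

The right side is bounded in $L^2$, while the coefficient vector on the left has squared length $J$. So $\lambda_{\min}(B_J)\le C/J$. ∎

### Proof of Proposition 3.3

Let $v_j=\pi^{-1}\int_{2^j\pi}^{2^{j+1}\pi}Q$, so that $\sum_{j\in\mathbb Z}v_j=1$. For $i\ge1$ write $v_{-i}=2^{-i}-e_i$. Then $e_i\ge0$ and $\sum_{j\ge0}v_j=\sum_ie_i$. With $\mu=\lambda/2$, equation (4) gives

$$\frac1\pi\int_\pi^{2\pi}F_\lambda=(\lambda-1)\sum_j\mu^jv_j=1+(\lambda-1)\Big(\sum_{j\ge0}\mu^jv_j-\sum_{i\ge1}\mu^{-i}e_i\Big).$$

By the Cauchy–Schwarz inequality,

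$$\sigma(\theta)^{1/2}\ge1-(1+\sqrt2)\sum_{i\ge1}(1+2^{i/2})e_i.$$

Since $1-Q\le\sum_{l\ge1}\{1-M(2^{-l}\cdot)\}$, we have $e_i\le\sum_{k\ge i}2^{k-i+1}\epsilon_k$. The resulting coefficient of $\epsilon_k$ is

$$(1+\sqrt2)\sum_{i=1}^k(1+2^{i/2})2^{k-i+1}.$$

For $k=1$ this equals $2(1+\sqrt2)^2<12$. In general it is at most $2^{k+1}(1+\sqrt2)(2+\sqrt2)<17\cdot2^k$. Now apply Proposition 3.2. ∎

### Proof of Theorem 3.4

*Case $N=1$.* By equation (50) of [15], $B_{jj}\to1/3$ and $B_{j,j+n}\to2^{-3n/2-1}$ for $n\ge1$, as $j\to\infty$. The shifted forms converge to (8), so

$$\sigma(\theta)=\tfrac13+\sum_{n\ge1}2^{-3n/2}\cos n\theta$$

almost everywhere. The minimum is at $\theta=\pi$. It equals $1/3-1/(1+2\sqrt2)=(10-6\sqrt2)/21$.

*Case $N\ge3$.* The Daubechies filter has $1-M_N(\omega)$ proportional to $\int_0^\omega\sin^{2N-1}x\,dx$ [4]. Equivalently,

$$2M_N(\omega)-1=\cos\omega\sum_{k<N}\binom{2k}k4^{-k}\sin^{2k}\omega.$$

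So $M_N$ increases to $1$ on $[0,\pi/2)$, and each $\epsilon_k$ decreases to zero as $N$ grows.

For $N=3$ we have $1-M_3(\omega)=\frac{15}{16}\int_0^\omega\sin^5x\,dx\le\frac5{32}\omega^6$. Hence, for all $N\ge3$,

$$\epsilon_1\le\frac1\pi\int_0^{\pi/2}(1-M_3)=\frac14-\frac{149}{240\pi}<0.0524,\qquad \sum_{k\ge2}2^k\epsilon_k\le\frac{5\pi^6}{224}\sum_{k\ge2}2^{-6k}<0.0054.$$

Proposition 3.3 gives $\delta_N\ge0.2794^2>0.078$. By dominated convergence it also gives $\delta_N\to1$.

*Case $N=2$.* The autocorrelation $\Phi$ of $\phi$ is the four-point interpolating function of [5]. It is even, continuous and supported in $[-3,3]$, with $\int\Phi=1$ and $\Phi(n)=1_{\{n=0\}}$ at the integers. It satisfies

$$\Phi(x)=\sum_np_n\Phi(2x-n),\qquad p_0=1,\quad p_{\pm1}=\tfrac9{16},\quad p_{\pm3}=-\tfrac1{16},$$

with all other $p_n$ zero.

The inverse Fourier transform of $P$ is $2\Phi(2x)-\Phi(x)$. Apply Plancherel's identity to the left side of (8), and repeat the calculation there with the dyadic dilates of $[2,4]$ in the time domain. With $\mu=2^{-1/2}e^{i\theta}$ this gives, for almost every $\theta$,

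$$\sigma(\theta)=2|2\mu-1|^2\int_2^4|G(x)|^2dx,\qquad G(x)=\sum_{j\ge0}\mu^j\Phi(2^{-j}x).$$

Terms with $j<0$ are absent because they vanish for $x\ge2$. Since $|2\mu-1|^2=2|1-\mu|^2$,

$$\sigma(\theta)\ge4\Big|(1-\mu)\int_2^3G\Big|^2. \tag{11}$$

Let $\alpha_k=\int_k^{k+1}\Phi$. Integrating the refinement equation gives

$$32\alpha_2=-\alpha_1-\alpha_2,\qquad 32\alpha_1=-2\alpha_0+9\alpha_1+25\alpha_2.$$

Since $\alpha_0+\alpha_1+\alpha_2=1/2$, we find $(\alpha_0,\alpha_1,\alpha_2)=(392,-33,1)/720$.

Refinement and interpolation also give

$$G(x)=\sum_nG(n)\Phi(x-n),\qquad G(n)=1_{\{n=0\}}+\mu\sum_lp_{n-2l}G(l).$$

Put $\nu_0=(4-\mu)^2/\mu^2$ and $\nu_n=(1-\mu)\nu_0G(n)$. Solving the last equations in turn gives

$$\nu_1=9/\mu,\qquad\nu_2=9,\qquad\nu_4=9\mu,$$

$$\nu_3=-\frac1\mu+\frac{45}8+\frac{595}{128}\Big(\mu-\frac{\mu^2}{16+\mu}\Big),\qquad \nu_5=\frac\mu{16}(9\nu_2+9\nu_3-\nu_1-\nu_4).$$

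In this notation,

$$(1-\mu)\int_2^3G=\frac{W}{720\,\nu_0},\qquad W=392(\nu_2+\nu_3)-33(\nu_1+\nu_4)+\nu_0+\nu_5.$$

On $|\mu|^2=1/2$ we have $\operatorname{Re}(1/\mu)=2\operatorname{Re}\mu$, $|\nu_0|<45$, $|\nu_3|<11$ and $|\nu_5|<9$. Also $\frac{595}{128}|\mu^2/(16+\mu)|<0.153$. Therefore

$$\operatorname{Re}W\ge392(14.625-0.153)-148|\mu|-54>5500.$$

By (11), $\delta_2\ge4\{5500/(720\cdot45)\}^2>0.11$. ∎

### Proof of Theorem 4.2

In this proof $C$ may depend on $\psi,R,\delta,\beta$, but not on $j$ or $T$. We write $\|\cdot\|_F$ for the Hilbert–Schmidt norm.

Since $\kappa_j=\sum_l(B_{J_0}^{-1})_{jl}2^{-l/2}\Psi_l$, the bound $\|B_{J_0}^{-1}\|\le1/\delta$ and (3) give

$$\langle\kappa_j,\Psi_l\rangle=2^{j/2}1_{\{j=l\}}\quad(l\le J_0),\qquad \|\kappa_j\|_{\ell^2}^2\le1/\delta,\qquad \|\hat\kappa_j\|_\infty^2\le2^{J_0}/\delta^2. \tag{12}$$

*Step 1: localization.* The recursion for $\hat\psi_l$ gives

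$$\|\Delta_t\hat\psi_{l+1}\|_2\le\|\Delta_{2t}\hat\psi_l\|_2+C|t|^{1/2}.$$

By iteration, $\sum_u\psi_l(u)^2|e^{iut}-1|^2\le C2^l|t|$. Averaging over $0<t<2/n$ yields $\sum_{|u|\ge n}\psi_l(u)^2\le C2^l/n$. Summing over $n\le T$,

$$q_l:=\sum_u\psi_l(u)^2\min(1,|u|/T)\le CJ2^l/T. \tag{13}$$

*Step 2: bias.* On $\ell^2(\mathbb Z)$, let $\mathcal C_l$ be convolution with $\psi_l$, and let $\Lambda$ be the projection onto the coordinates $0,\dots,T-1$. The covariance matrix of $X$, extended by zeros, is

$$\Sigma=\sum_{l\le J}\Lambda\,\mathcal C_l\operatorname{diag}(w_{l\cdot}^2)\,\mathcal C_l'\Lambda.$$

We have $w_{lk}^2\le2R2^{-l}$. So (3) gives $\|\Sigma\|\le2R$ and $\|\mathcal C_l\|\le2^{l/2}$.

Let $D_l=\operatorname{diag}(S_l(k/T)1_{\{0\le k<T\}})$ and $\Sigma^0=\sum_{l\le J_0}D_l\mathcal C_l\mathcal C_l'$. We claim that

$$\|\Sigma-\Sigma^0\|_F^2\le CJT^{1-\gamma}. \tag{14}$$

For diagonal $D$ we have $\|\mathcal C_lD\mathcal C_l'\|_F\le2^{l/2}\|D\|_F$. So dropping the scales $l>J_0$ changes $\Sigma$ by at most $C(T2^{-J_0})^{1/2}$ in this norm. Replacing $\operatorname{diag}(w_{l\cdot}^2)$ by $D_l$ changes it by at most $RJT^{-1/2}$.

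The remaining error at scale $l$ is, in terms of commutators,

$$\Lambda[\mathcal C_l,D_l]\mathcal C_l'\Lambda+D_l[\mathcal C_l\mathcal C_l',\Lambda].$$

Direct summation gives $\|[\mathcal C_l,\Lambda]\|_F^2=2Tq_l$. Using also the Hölder condition and Jensen's inequality,

$$\|[\mathcal C_l,D_l]\|_F^2\le3R^24^{-l}T\sum_u\psi_l(u)^2\min(1,|u|/T)^\gamma\le3R^24^{-l}Tq_l^\gamma.$$

Since $q_l\le1$, the error at scale $l$ has norm at most $C(2^{-l}Tq_l^\gamma)^{1/2}$. By (13) and $\gamma<1$, these norms sum to at most $C(JT^{1-\gamma})^{1/2}$. This proves (14).

By (12), $\sum_t\kappa_j(s-t)\Sigma^0_{st}=2^{j/2}S_j(s/T)$. The Cauchy–Schwarz inequality in each row now gives

$$T^{-1}\sum_s\{\mathbb EY_j(s)-2^{j/2}S_j(s/T)\}^2\le CJT^{-\gamma}. \tag{15}$$

*Step 3: noise in a block.* Fix $j$ and a block of $d$ Haar functions $v_a$, evaluated on the grid $s/T$. They satisfy $\sum_av_a^2=d$. The empirical coefficients are $\hat\vartheta_a=X'N_aX$, where

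$$N_a=T^{-1}\operatorname{diag}(v_a)\,\mathcal K,\qquad \mathcal K=(\kappa_j(s-t))_{0\le s,t<T}.$$

Let $G_a=\frac12\Sigma^{1/2}(N_a+N_a')\Sigma^{1/2}$ and $Z=\|\hat\vartheta-\mathbb E\hat\vartheta\|^2$. For every unit vector $u$, orthonormality and (12) give

$$\Big\|\sum_au_aG_a\Big\|_F^2\le4R^2/(\delta T). \tag{16}$$

In particular $\mathbb EZ=2\sum_a\operatorname{tr}G_a^2\le t_d^2/8$.

Both $\sum_aN_aN_a'$ and $\sum_aN_a'N_a$ have norm at most $d\|\mathcal K\|^2/T^2$. By (12), it follows that $\|\sum_aG_a^2\|\le CdT^{-5/4}$.

The cumulant formula for Gaussian quadratic forms gives

$$\operatorname{var}Z=\sum_{a,b}\big\{8(\operatorname{tr}G_aG_b)^2+32\operatorname{tr}(G_a^2G_b^2)+16\operatorname{tr}(G_aG_bG_aG_b)\big\}.$$

By (16), the first terms sum to at most $Cd/T^2$. The others sum to at most $48\|\sum_aG_a^2\|\sum_a\operatorname{tr}G_a^2$. Hence

$$\operatorname{var}Z\le C(d/T)^2(d^{-1}+T^{-1/4}).$$

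The variable $Z$ is a polynomial of degree four in Gaussian variables. Hypercontractivity [9, Chapter 5] therefore gives $\mathbb E(Z-\mathbb EZ)^8\le C(\operatorname{var}Z)^4$. On the event $Z>t_d^2/4$ we have $Z-\mathbb EZ\ge Z/2$. So

$$\mathbb E\,Z1_{\{Z>t_d^2/4\}}\le C(d/T)(d^{-4}+T^{-1})\le C/T. \tag{17}$$

*Step 4: the upper bound.* Treating the cases $Z\le t_d^2/4$ and $Z>t_d^2/4$ separately gives

$$\big\|\hat\vartheta1_{\{\|\hat\vartheta\|>t_d\}}-\mathbb E\hat\vartheta\big\|^2\le9\min(\|\mathbb E\hat\vartheta\|^2,t_d^2)+9Z1_{\{Z>t_d^2/4\}}.$$

On a resolution level of size $d$, the Haar coefficients of $2^{j/2}S_j(\lfloor Tz\rfloor/T)$ have sum of squares at most $R^22^{-j}d^{-2\beta}$. This step function is uniformly within $RT^{-\beta}$ of $2^{j/2}S_j$.

Sum over the $J+1$ blocks and use (15) and (17). With an absolute constant $C_0$,

$$\begin{aligned}2^j\,\mathbb E\|\hat S_j-S_j\|^2&\le C_0\sum_{d=1,2,4,\dots}\min(R^22^{-j}d^{-2\beta},t_d^2)+CJT^{-\gamma}\\&\le C_\beta R^22^{-j/(2\beta+1)}(\delta T)^{-2\beta/(2\beta+1)}+CJT^{-\gamma}.\end{aligned}$$

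Apply Minkowski's inequality over $j\le J_0$. The other scales contribute at most $\sum_{j>J_0}R2^{-j/2}\le CT^{-3/8}$ to $\ell^{1/2}$. This proves (7).

*Step 5: the lower bound.* Let $n=\lceil T^{1/(2\beta+1)}\rceil$ and $g(x)=\min(x,1-x)_+$. For $e\in\{0,1\}^n$ take $S_j=0$ for $j\ge2$, $w_{jk}^2=S_j(k/T)$, and

$$S_1(z)=\frac R4\Big\{1+c\,n^{-\beta}\sum_{i=0}^{n-1}e_i\,g(nz-i)\Big\}.$$

For a small absolute constant $c$, these models lie in $\mathcal P_T(\beta,R)$.

The data are a fixed function of the independent variables $w_{1k}\xi_{1k}\sim N(0,S_1(k/T))$. So two models differing in one $e_i$ have Kullback–Leibler divergence at most a constant times $c^2(T/n+1)n^{-2\beta}$. This is below $1/2$ for small $c$.

The squared $L^2$ distance between their spectra is a constant times $R^2n^{-2\beta-1}$, and the $n$ perturbations have disjoint supports. Assouad's lemma [16, Chapter 2] gives a maximal risk of at least $c_\beta R^2n^{-2\beta}$ for $S_1$ alone. ∎

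## References

[1] V. Baladi. *Positive Transfer Operators and Decay of Correlations*. World Scientific, 2000.

[2] A. Cardinali and G. P. Nason. Locally stationary wavelet packet processes: basis selection and model fitting. *J. Time Ser. Anal.* 38, 2017.

[3] J.-P. Conze and A. Raugi. Fonctions harmoniques pour un opérateur de transition et applications. *Bull. Soc. Math. France* 118, 1990.

[4] I. Daubechies. *Ten Lectures on Wavelets*. SIAM, 1992.

[5] G. Deslauriers and S. Dubuc. Symmetric iterative interpolation processes. *Constr. Approx.* 5, 1989.

[6] P. Hall, G. Kerkyacharian and D. Picard. Block threshold rules for curve estimation using kernel and wavelet methods. *Ann. Statist.* 26, 1998.

[7] G. H. Hardy, J. E. Littlewood and G. Pólya. *Inequalities*. Cambridge University Press, 1952.

[8] E. Hernández and G. Weiss. *A First Course on Wavelets*. CRC Press, 1996.

[9] S. Janson. *Gaussian Hilbert Spaces*. Cambridge University Press, 1997.

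[10] G. Kerkyacharian, D. Picard and K. Tribouley. $L^p$ adaptive density estimation. *Bernoulli* 2, 1996.

[11] S. Mallat. Multiresolution approximations and wavelet orthonormal bases of $L^2(\mathbb R)$. *Trans. Amer. Math. Soc.* 315, 1989.

[12] E. T. McGonigle, R. Killick and M. A. Nunes. Modelling time-varying first and second-order structure of time series via wavelets and differencing. arXiv:2108.07550, 2022.

[13] G. P. Nason, R. von Sachs and G. Kroisandt. Wavelet processes and adaptive estimation of the evolutionary wavelet spectrum. *J. R. Statist. Soc. B* 62, 2000.

[14] M. H. Neumann and R. von Sachs. Wavelet thresholding in anisotropic function classes and application to adaptive estimation of evolutionary spectra. *Ann. Statist.* 25, 1997.

[15] R. von Sachs, G. P. Nason and G. Kroisandt. *Adaptive estimation of the evolutionary wavelet spectrum*. Technical Report 516, Department of Statistics, Stanford University, 1997.

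[16] A. B. Tsybakov. *Introduction to Nonparametric Estimation*. Springer, 2009.

[17] S. Van Bellegem and R. von Sachs. Locally adaptive estimation of evolutionary wavelet spectra. *Ann. Statist.* 36, 1879–1924, 2008.
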